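\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MMD}{D_{\mathrm{MMD}}}
\newcommand{\fdro}{f^*_{\mathrm{dro}}}

\title{Generalization Bounds for Distributionally Robust Optimization via a One-Step Exponential Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng and Lam proved that distributionally robust optimization (DRO) over a maximum mean discrepancy ball has excess risk of order $n^{-1/2}$, with a constant that involves the hypothesis class only through the optimal loss function. Their proof imports a concentration bound for kernel mean embeddings, which in turn rests on McDiarmid's inequality. We give a self-contained proof of their theorem with the same radius, constants and confidence level. It consists of one inequality for a single random vector, applied once per sample. No Doob martingale is constructed, and the expected discrepancy is not estimated separately. We also show that the theorem implies the imported bound, so that this bound is a necessary part of what any proof establishes.
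\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the excess risk of decisions trained by distributionally robust optimization (DRO). A loss $\ell:\cF\times\cZ\to\mathbb{R}$ is given on a class $\cF$ and a Borel set $\cZ\subset\mathbb{R}^d$. The data $z_1,\dots,z_n$ are iid from an unknown distribution $P$, and $\hat P$ is their empirical distribution. From the data one builds an \emph{ambiguity set} $\cK$ of distributions on $\cZ$ and computes
\begin{equation}\label{eq:dro}
\fdro\in\arg\min_{f\in\cF}\ \sup_{Q\in\cK}\E_Q[\ell(f,z)].
\end{equation}
Its \emph{excess risk} is $\E_P[\ell(\fdro,z)]-\E_P[\ell(f^*,z)]$, where $f^*$ minimizes $\E_P[\ell(f,z)]$ over $\cF$.

The main theorem of Zeng and Lam \cite[Theorem 4.1]{ZL} takes $\cK$ to be the ball around $\hat P$ in maximum mean discrepancy (MMD) with radius
\begin{equation}\label{eq:eta}
\eta=\frac{K}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big),
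\end{equation}
where $K^2$ bounds the kernel. It states that the excess risk is at most $2M\eta$ with probability at least $1-\delta$, where $M$ bounds the norm of $\ell(f^*,\cdot)$ in the reproducing kernel Hilbert space (RKHS). Their proof has a short deterministic part. The remaining work lies in the \emph{coverage bound}
\begin{equation}\label{eq:coverage}
\Prob\big[\MMD(P,\hat P)>\eta\big]\le\delta,
\end{equation}
which they quote from \cite{TSM}, where it is derived from McDiarmid's inequality \cite{McD}.

Our goal is a simpler proof of the whole theorem, including \eqref{eq:coverage}. It is based on the following inequality for a random vector $X$ with $\|X\|\le1$ and mean $\mu$, a fixed vector $v$, and numbers $c,\lambda\ge0$:
\begin{equation}\label{eq:step}
\E\exp\Big(\lambda\sqrt{\|v+X-\mu\|^2+c}\Big)\le e^{\lambda^2/2}\exp\Big(\lambda\sqrt{\|v\|^2+c+1}\Big).
\end{equation}
In words, a sample can be deleted if we add $1$ under the square root and pay a factor $e^{\lambda^2/2}$. Deleting all $n$ samples leaves $\sqrt n$, which gives the first term of \eqref{eq:eta}. The accumulated factor gives the second term. The proof uses basic Hilbert space facts, Taylor's formula, Fubini's theorem and Markov's inequality.

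Section \ref{sec:literature} reviews earlier proofs and the ideas we borrow. The complete proof is in Sections \ref{sec:general} and \ref{sec:bounds}. The rest of Section \ref{sec:mmd} compares it with the known proof and adds two complements, on which the main proof does not depend.

\section{Related Work and Comparisons}\label{sec:literature}

Three lines of work bear on our argument. We describe each and say what we take from it.

\subsection{From Coverage to Excess Risk}

If an ambiguity set contains $P$, the robust objective dominates the true one. This is the classical source of guarantees in data-driven DRO \cite{DY,EK}, and Staib and Jegelka \cite{SJ} used it for MMD balls. Zeng and Lam \cite{ZL} observed that evaluating the robust objective at $f^*$ then bounds the excess risk without reference to the rest of $\cF$. Dellaporta, Barp and Briol \cite{DBB} recently extended the theorem to contaminated data and several kinds of distribution shift, keeping the same proof structure. Our deterministic step is that of \cite{ZL}, written as a chain of inequalities, and we claim no novelty for it.

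\subsection{Coverage via Bounded Differences}

The bound \eqref{eq:coverage} appears, with these constants, in Rahimi and Recht \cite[Lemma 4]{RR} and in Tolstikhin, Sriperumbudur and Muandet \cite[Proposition A.1]{TSM}. Both estimate the expected discrepancy by a second moment and then apply McDiarmid's inequality to the deviation from this expectation. Other versions use symmetrization and have larger constants; see \cite{WA} for this history and for variance-dependent refinements. The argument of \cite{RR,TSM} is the simplest earlier proof we know, and it is our benchmark in Section \ref{sec:compare}.

\subsection{Potential Functions for Vector Sums}

Controlling a function of the partial sums one increment at a time is a standard method. Pinelis \cite[Theorem 3.5]{Pin} uses $\cosh(\lambda\|\cdot\|)$, and Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS} refine his bound by a comparison with Rademacher sums. Closest to our argument, Rakhlin and Sridharan \cite[Section 1]{RS} obtain a tail bound of the shape \eqref{eq:coverage} by combining the regret bound for projected gradient descent with the Azuma--Hoeffding inequality. These bounds are stated in terms of the norm of the \emph{centered} increment, which in our setting can be close to $2K$. Applied as stated, those of \cite{Pin} and \cite{RS} give the radii $2K\sqrt{2\log(2/\delta)/n}$ and $2\eta$, both larger than $\eta$.

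We borrow two ingredients. The potential $\sqrt{\|S_j\|^2+n-j}$, for partial sums $S_j$, comes from the minimax analysis of online linear games by Abernethy, Bartlett, Rakhlin and Tewari \cite{ABRT}. The bound on a log-moment generating function through its second derivative is the usual proof of Hoeffding's lemma \cite{Hoe}, as in \cite[Lemma 2.2]{BLM}. Our contribution is to apply the second directly to the first, which yields \eqref{eq:step} with the \emph{uncentered} bound on $X$. We are not aware of an earlier proof of \eqref{eq:coverage} in this way.

\section{General Results}\label{sec:general}

Let $\cH$ be a real separable Hilbert space. The mean of a bounded random vector $X$ in $\cH$ is the vector $\mu$ with $\langle h,\mu\rangle=\E\langle h,X\rangle$ for all $h\in\cH$. It exists by the Riesz representation theorem.

\begin{lemma}[A One-Step Bound]\label{lem:step}
If $\|X\|\le1$ and $X$ has mean $\mu$, then \eqref{eq:step} holds for all $v\in\cH$ and $c,\lambda\ge0$.
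\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $Y=\sqrt{\|v+X-\mu\|^2+c}$ and $y=\sqrt{\|v-\mu\|^2+c}$. These are the norms of $(v+X-\mu,\sqrt c)$ and $(v-\mu,\sqrt c)$ in $\cH\oplus\mathbb{R}$. The triangle inequality and an expansion of the square give, respectively,
\begin{equation*}
|Y-y|\le1,\qquad \E Y^2=\|v\|^2+c+\E\|X\|^2-\|\mu\|^2\le\|v\|^2+c+1.
\end{equation*}
As $Y$ is bounded, $\psi(s)=\log\E e^{sY}$ is smooth, with $\psi(0)=0$ and $\psi'(0)=\E Y\le\sqrt{\E Y^2}$. Its second derivative is the variance of $Y$ under the probability measure with density $e^{sY}/\E e^{sY}$. A variance is at most the mean square distance from any constant, here $y$, so $\psi''\le1$. Taylor's formula gives $\psi(\lambda)\le\lambda\sqrt{\|v\|^2+c+1}+\lambda^2/2$, which is \eqref{eq:step}.
\end{proof}

\begin{theorem}[A General Concentration Bound \cite{RR,TSM}]\label{thm:conc}
Let $X_1,\dots,X_n$ be iid random vectors in $\cH$ with $\|X_i\|\le1$ and mean $\mu$, and let $S_j=\sum_{i\le j}(X_i-\mu)$. Then for every $t\ge0$,
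\begin{equation*}
\Prob\big[\|S_n\|>\sqrt n\,(1+t)\big]\le e^{-t^2/2}.
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Let $\lambda=t/\sqrt n$ and $a_j=\E\exp\big(\lambda\sqrt{\|S_j\|^2+n-j}\big)$ for $0\le j\le n$. Since $X_j$ is independent of $S_{j-1}$, we may integrate over $X_j$ first. Lemma \ref{lem:step} with $v=S_{j-1}$ and $c=n-j$ then gives $a_j\le e^{\lambda^2/2}a_{j-1}$. Hence
\begin{equation*}
\E e^{\lambda\|S_n\|}=a_n\le e^{n\lambda^2/2}a_0=e^{t^2/2+t}.
\end{equation*}
By Markov's inequality, the probability in question is at most $e^{t^2/2+t}e^{-t(1+t)}=e^{-t^2/2}$.
\end{proof}

This is the only concentration argument we need. The link to DRO is the general bound of Zeng and Lam. As in their paper, we assume that the expected losses are defined and that $f^*$ and $\fdro$ exist.

\begin{theorem}[A General DRO Bound {\cite[Theorem 3.1]{ZL}}]\label{thm:dro}
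For any ambiguity set $\cK$, put $G=\sup_{Q\in\cK}\E_Q[\ell(f^*,z)]-\E_P[\ell(f^*,z)]$. Whenever $P\in\cK$, the excess risk of $\fdro$ is at most $G$. Consequently, for every $\varepsilon>0$,
\begin{equation*}
\Prob\big[\E_P[\ell(\fdro,z)]-\E_P[\ell(f^*,z)]>\varepsilon\big]\le\Prob[P\notin\cK]+\Prob[G>\varepsilon\mid P\in\cK].
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:dro}]
Using first $P\in\cK$ and then \eqref{eq:dro},
\begin{equation}\label{eq:chain}
\E_P[\ell(\fdro,z)]\le\sup_{Q\in\cK}\E_Q[\ell(\fdro,z)]\le\sup_{Q\in\cK}\E_Q[\ell(f^*,z)].
\end{equation}
This is the first claim. The second follows since $\Prob[G>\varepsilon,\,P\in\cK]\le\Prob[G>\varepsilon\mid P\in\cK]$.
\end{proof}

\section{Specialization to MMD DRO}\label{sec:mmd}

\subsection{Generalization Bounds}\label{sec:bounds}

Let $k$ be a bounded continuous positive definite kernel on $\cZ$, and let $\cH$ now be its RKHS. Thus $h(z)=\langle h,k(z,\cdot)\rangle$ for $h\in\cH$, and $\|k(z,\cdot)\|^2=k(z,z)$. Continuity of $k$ makes the map $z\mapsto k(z,\cdot)$ continuous and $\cH$ separable. The MMD \cite{Gre} and the corresponding ambiguity set are
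\begin{equation}\label{eq:mmd}
\MMD(Q_1,Q_2)=\sup_{h\in\cH:\,\|h\|\le1}\big(\E_{Q_1}h-\E_{Q_2}h\big),\qquad
\cK=\{Q:\MMD(Q,\hat P)\le\eta\}.
\end{equation}

\begin{theorem}[Generalization Bounds for MMD DRO {\cite[Theorem 4.1]{ZL}}]\label{thm:mmd}
Assume that $\sqrt{k(z,z)}\le K$ on $\cZ$, and that $\ell(f^*,\cdot)$ belongs to $\cH$ and has norm at most $M$. Let $\delta\in(0,1]$, and define $\eta$ by \eqref{eq:eta} and $\cK$ by \eqref{eq:mmd}. With probability at least $1-\delta$, every solution of \eqref{eq:dro} satisfies
\begin{equation*}
\E_P[\ell(\fdro,z)]-\E_P[\ell(f^*,z)]\le\frac{2KM}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:mmd}]
If $K=0$, then $\cH=\{0\}$ and \eqref{eq:coverage} is trivial. Otherwise let $X_i=k(z_i,\cdot)/K$, so that $\|X_i\|\le1$. By the reproducing property, $\E_{\hat P}h-\E_Ph=\frac Kn\langle h,S_n\rangle$ for all $h\in\cH$, and so $\MMD(P,\hat P)=\frac Kn\|S_n\|$. Theorem \ref{thm:conc} with $t=\sqrt{2\log(1/\delta)}$ now gives \eqref{eq:coverage}. That is, $P\in\cK$ with probability at least $1-\delta$.

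By \eqref{eq:mmd}, for every $Q\in\cK$ the number $\E_Q[\ell(f^*,z)]$ is within $M\eta$ of $\E_{\hat P}[\ell(f^*,z)]$. When $P\in\cK$, this applies to $P$ as well, so $G\le2M\eta$. Theorem \ref{thm:dro} finishes the proof.
\end{proof}

The range $\delta\in(0,1]$ contains every value for which \eqref{eq:eta} is a real number. The original statement also assumes that $\cZ$ is compact, which we have not needed.

\subsection{Strengths and Limitations Compared with the Known Proof}\label{sec:compare}

In the notation of Theorem \ref{thm:conc}, the proof in \cite{RR,TSM}, with the standard proof of McDiarmid's inequality written out, has five steps:
\begin{enumerate}
\item[(i)] Check that changing one sample changes $\|S_n\|$ by at most $2$.
\item[(ii)] Form the Doob martingale $\E[\,\|S_n\|\mid X_1,\dots,X_j]$.
\item[(iii)] Use (i) and the independence of the later samples to show that each martingale increment lies in an interval of length $2$ determined by the earlier samples.
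\item[(iv)] Prove Hoeffding's lemma, iterate it conditionally on these intervals, and apply Markov's inequality.
\item[(v)] Expand $\E\|S_n\|^2$ as a double sum and cancel the cross terms, to get $\E\|S_n\|\le\sqrt n$.
\end{enumerate}
Step (iii) is needed for the constant. If one only bounds the increments by $2$ in absolute value, Azuma's inequality gives $e^{-t^2/8}$ in place of $e^{-t^2/2}$.

Our proof removes (ii) and (iii). It keeps the calculus and the iteration in (iv). Steps (i) and (v), which concern all $n$ samples, shrink to the one displayed line about a single vector in the proof of Lemma \ref{lem:step}. The reason is that the Doob martingale is an average over the future with no closed form, so its oscillation and its initial value each need an argument. The quantity $\sqrt{\|S_j\|^2+n-j}$ is an explicit norm. Its oscillation is given by the triangle inequality, and its initial value is exactly $\sqrt n$.

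The gain is therefore in the complete argument. If McDiarmid's inequality is taken for granted, only (i) and (v) are visible, but steps (ii)--(iv) are still being used. The new proof also serves the other two MMD results of Zeng and Lam, on Sobolev losses and on distribution shift \cite[Theorems 4.3 and E.2]{ZL}, whose only probabilistic input is \eqref{eq:coverage}. It does not simplify their Wasserstein and $\chi^2$ results, which rest on different coverage bounds.

\subsection{Necessity of the Coverage Bound}\label{sec:necessity}

The conclusion of Theorem \ref{thm:mmd} mentions only one loss function, so one might hope to bypass \eqref{eq:coverage} with a scalar inequality for $\ell(f^*,\cdot)$. The following example, a kernel analogue of the quadratic loss in \cite[Section 6]{ZL}, rules this out.

\begin{proposition}[Excess Risk Detects Coverage]\label{prop:necessity}
Fix $k$, $P$ and any $\eta\ge0$. Let $\cF=\cH$ and $\ell(h,z)=\frac12\|h\|^2+h(z)-\E_Ph$. Then $f^*=0$ and $\ell(f^*,\cdot)=0$. For every sample, MMD DRO with radius $\eta$ has a unique solution, and its excess risk equals
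\begin{equation*}
\tfrac12\max\big\{\MMD(P,\hat P)-\eta,\,0\big\}^2.
\end{equation*}
\end{proposition}

The proof, in Appendix \ref{app:necessity}, tests the robust objective against one mixture of $P$ and $\hat P$. For this loss, Theorem \ref{thm:mmd} with $M=0$ is exactly the statement \eqref{eq:coverage}. Every proof of the theorem at full strength thus proves the coverage bound, with its constants.

\subsection{Extension to Dependent Data}

Without step (iii), nothing in the argument refers to later samples. As a result, it applies to dependent data with the same constants.

\begin{theorem}[Generalization Bounds for Dependent Data]\label{thm:dependent}
Let $k$, $K$, $\delta$, $\eta$ and $\cK$ be as in Theorem \ref{thm:mmd}, but let $z_1,\dots,z_n$ have an arbitrary joint distribution. Let $P_i$ be the conditional distribution of $z_i$ given $z_1,\dots,z_{i-1}$, and let $\bar P=\frac1n\sum_{i}P_i$. With probability at least $1-\delta$, simultaneously for all $f\in\cF$ with $\ell(f,\cdot)\in\cH$,
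\begin{equation*}
\E_{\bar P}[\ell(\fdro,z)]-\E_{\bar P}[\ell(f,z)]\le2\eta\,\|\ell(f,\cdot)\|.
\end{equation*}
\end{theorem}

The only change is to center each sample at its conditional mean; see Appendix \ref{app:dependent}. For iid data $\bar P=P$, and the choice $f=f^*$ recovers Theorem \ref{thm:mmd}.

\appendix

\section{Proof of Proposition \ref{prop:necessity}}\label{app:necessity}

The true risk of $h$ is $\frac12\|h\|^2$, so $f^*=0$ and $\ell(f^*,\cdot)=0$. The robust objective is
\begin{equation*}
R(h)=\tfrac12\|h\|^2+\sup_{Q\in\cK}\big(\E_Qh-\E_Ph\big).
\end{equation*}
Let $\Delta\in\cH$ represent the bounded functional $h\mapsto\E_{\hat P}h-\E_Ph$, and put $D=\|\Delta\|=\MMD(P,\hat P)$. Set $s=1-\eta/D$ if $D>\eta$, and $s=0$ otherwise. The vector $w=s\Delta$ has norm $\max\{D-\eta,0\}$.

The mixture $s\hat P+(1-s)P$ is at distance $(1-s)D\le\eta$ from $\hat P$, so it belongs to $\cK$. Therefore, for all $h\in\cH$,
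\begin{equation*}
R(h)\ge\tfrac12\|h\|^2+\langle h,w\rangle=\tfrac12\|h+w\|^2-\tfrac12\|w\|^2.
\end{equation*}
On the other hand, \eqref{eq:mmd} gives $R(h)\le\frac12\|h\|^2+\langle h,\Delta\rangle+\eta\|h\|$. At $h=-w$ this reads
\begin{equation*}
R(-w)\le\tfrac12\|w\|^2-\|w\|(D-\eta)=-\tfrac12\|w\|^2.
\end{equation*}
Hence $-w$ is the unique minimizer of $R$, and its excess risk is $\frac12\|w\|^2$. \qed

\section{Proof of Theorem \ref{thm:dependent}}\label{app:dependent}

If $K=0$, then $\bar P\in\cK$ always. Otherwise let $X_i=k(z_i,\cdot)/K$, let $\mu_i$ be the mean of $k(z,\cdot)/K$ under $z\sim P_i$, and put $S_j=\sum_{i\le j}(X_i-\mu_i)$. Define $a_j$ as in the proof of Theorem \ref{thm:conc}. Given $z_1,\dots,z_{j-1}$, the vector $S_{j-1}$ is fixed, and $X_j$ has mean $\mu_j$ and norm at most $1$. Lemma \ref{lem:step}, applied under $P_j$, again gives $a_j\le e^{\lambda^2/2}a_{j-1}$. So the tail bound of Theorem \ref{thm:conc} holds for this $S_n$.

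The reproducing property gives $\MMD(\bar P,\hat P)=\frac Kn\|S_n\|$, and thus $\bar P\in\cK$ with probability at least $1-\delta$. On this event, \eqref{eq:chain} holds with $\bar P$ in place of $P$ and any $f\in\cF$ in place of $f^*$. If $\ell(f,\cdot)\in\cH$, two uses of \eqref{eq:mmd} then give
\begin{equation*}
\E_{\bar P}[\ell(\fdro,z)]\le\sup_{Q\in\cK}\E_Q[\ell(f,z)]\le\E_{\hat P}[\ell(f,z)]+\eta\|\ell(f,\cdot)\|\le\E_{\bar P}[\ell(f,z)]+2\eta\|\ell(f,\cdot)\|,
\end{equation*}
as claimed. \qed

\end{document}
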